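# AutoML with Unknown Run Times: Near-Optimal Multi-device, Multi-tenant Scheduling of Adaptive Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AutoML service has $N$ users and $M<N$ devices. Each user runs her own adaptive search, such as GP-EI, and accumulates regret until her best model is found. The provider decides whom to serve next without knowing how long a training run will last. How close can it come to the best possible allocation?

For independent users with arbitrary priors, search rules and run-time distributions, we give a priority rule whose expected regret is $O(\log^2\Lambda)$ times that of the optimal adaptive scheduler on the same $M$ devices. Here $\Lambda=\min\{3+\Delta,\,2N/M\}$, and $\Delta$ bounds the squared coefficient of variation of a run time. The factor is constant when run times are known, and it is $O(\log^2(2N/M))$ however heavy their tails are. The priorities are computed from single-user stopping problems. Even with one model per user, which is the classical problem of minimizing expected weighted completion time, published guarantees for general distributions grow polynomially in $\Delta$ or $M$.

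## 1 Introduction

A cloud AutoML service trains models for many customers on one pool of devices, and each customer wants a good model early. Yu et al. (2018) formalized the provider's task. Every user runs GP-EI on her own dataset, and the provider allocates devices to minimize the gap to the best model, summed over users and integrated over time. They rank candidates by expected improvement per unit of run time (EIrate) and bound the regret in terms of the kernel.

Two issues remain. First, that bound does not compare the algorithm with the best allocation for the users at hand. Second, it treats run times as known, on the grounds that they can be estimated. When run times are random, substituting even their exact means can lose a factor $\Omega(\sqrt N)$ (Section 6). A few unexpectedly long runs can occupy every device while all other users wait. *Is there an allocation rule that stays close to the optimal scheduler for every prior and every run-time distribution?*

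We show that there is. At each of logarithmically many time scales, our rule computes a Gittins index with run times capped at that scale. It uses the index to hold back the users whose waiting costs least relative to the device time saved. The resulting regret is $O(\log^2\Lambda)$ times the optimum. The rule needs no extra devices and never interrupts a run. To our knowledge, no published guarantee of this kind exists for adaptive searches.

The benchmark may use all past observations, leave devices idle and compute without limit. Like our rule, it lets each user's search choose her next model and runs one model per user at a time. We also assume that users do not share training runs. If they do, random run times make the optimum NP-hard to approximate within $N^{1-\delta}$.

## 2 Related Work

**Multi-tenant AutoML.** Li et al. (2018) introduced multi-tenant model selection on one device. Yu et al. (2018) added several devices and the time-integrated regret used here. Both prove absolute regret bounds with known costs.

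**Cost-aware and parallel Bayesian optimization.** Expected improvement per second is due to Snoek et al. (2012). Astudillo et al. (2021) study unknown costs under a budget, and Xie et al. (2024) use a Gittins index as an acquisition function. Kandasamy et al. (2018) analyze parallel Thompson sampling with random run times. All of these concern a single user.

**Stochastic scheduling.** For expected weighted completion time on identical machines, Möhring et al. (1999) obtained the ratio $O(1+\Delta)$; see von Aspern et al. (2026) for recent refinements. Guarantees under precedence constraints also grow polynomially in $\Delta$ (Skutella and Uetz, 2005). For unit weights, Im et al. (2015) obtained $O(\log^2N+M\log N)$.

More is known for unit-weight jobs whose length is either zero or one known value. There, Gupta et al. (2023) obtained $\tilde O(\sqrt M)$, Antoniadis et al. (2025) obtained $O(\log N)$ in quasi-polynomial time, and Hwang (2026) gave a quasi-polynomial approximation scheme. Exact optimization is #P-hard (Moseley et al., 2026). We borrow from Im et al. and Gupta et al. the idea of postponing the jobs most likely to be long.

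**Gittins indices.** Our index is an undiscounted form of that of Gittins (1979), as in Dumitriu et al. (2003). Lemma 1 is the prevailing-charge identity of Weber (1992). Scully et al. (2020) give additive guarantees for the Gittins policy in multiserver queues. Capped sizes come from stochastic knapsack (Dean et al., 2008), and making an item's value proportional to its realized size appears in Balseiro and Brown (2019). Our contribution is to combine indices for many caps and to compare each with an arbitrary scheduler on the same sample path.

## 3 Mathematical Problem Statement

### 3.1 Users, trials and schedulers

There are $M$ identical devices and $N>M$ users. User $i$ passes through states $h_{i,0},h_{i,1},\dots$ in a standard Borel space. The first state is fixed, and each state records her whole history.

*Trial* $(i,s)$ starts from $h_{i,s}$, occupies one device for a time $c_{i,s}\ge0$, and ends in $h_{i,s+1}$. Given the current state $h$, the joint law of the run time $c$ and the next state $h'$ is known. Each state has a *regret rate* $r(h)\in[0,\infty)$. A state with $r(h)=0$ is *terminal*, and the user leaves on reaching one.

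**Assumption 1.**

- The users' trajectories are independent.
- Each user has a bounded number of trials and finite expected total run time.
- At every nonterminal state, $0<\mathbb E[c\mid h]<\infty$ and $\mathbb E[r(h')\mid h,c]\le r(h)$.

A *scheduler* chooses the start times $S_{i,s}$ from what it has observed and from its own coin flips. A user's trials run one after another and cannot be interrupted.

We sample all trajectories in advance. Let $\mathcal F_{i,s}$ be generated by $h_{i,s}$, the trajectories of the other users and the coin flips. Then $S_{i,s}$ is $\mathcal F_{i,s}$-measurable for every scheduler.

### 3.2 Regret

Let $U_i(u)$ be the regret rate of user $i$ at time $u$. During a trial, this is the rate of the state from which the trial started. Put $U=\sum_iU_i$ and

$$\mathbf{Regret}=\mathbb E\int_0^\infty U(u)\,du=\mathbf{Solo}+\mathbf{Wait},\qquad \mathbf{Solo}=\mathbb E\sum_{i,s}r(h_{i,s})\,c_{i,s}.$$

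Thus **Solo** is the regret when every user has her own device, and **Wait** is the regret incurred while waiting. We assume $\mathbf{Solo}<\infty$, since otherwise every scheduler has infinite regret. Let $\mathbf{OPT}_M\ge\mathbf{Solo}$ be the infimum of the regret over schedulers with $M$ devices. Finally, set

$$\Delta=\sup_{h\text{ nonterminal}}\frac{\operatorname{Var}(c\mid h)}{\mathbb E[c\mid h]^2}\in[0,\infty],\qquad \Lambda=\min\Big\{3+\Delta,\ \frac{2N}{M}\Big\}\ge2 .$$

**Remark 1 (GP-EI users).** Give each user a default model, finitely many candidates and any Gaussian prior on their accuracies. Let her run times be independent of her accuracies; they may be correlated with one another. Her next model is chosen by GP-EI, or by any rule that does not repeat a model.

Let $r(h)$ be the posterior mean of the gap between her best model and the best one found. The gap never increases, and a run time carries no information about it, so $\mathbb E[r(h')\mid h,c]\le r(h)$. Our **Regret** is then the expectation of the regret of Yu et al. with horizon $T=\infty$.

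**Discussion: Why Are Random Run Times Hard?** The probability that long runs occupy all the devices can behave like the $M$-th power of the load admitted. A constant-factor error in the load can therefore cost a factor exponential in $M$. By contrast, making twice as much regret wait costs only a factor of two. The algorithm places its slack in the second quantity.

## 4 Algorithm

The algorithm gives each user a priority that depends on her own history, and it serves high priorities first. We build the priorities in three steps.

### 4.1 Improvement Rate at a Time Scale

Fix a *scale* $t\in(0,\infty]$ and write $c^t=\min\{c,t\}$. Suppose a lone user pays $\lambda\ge0$ per unit of capped run time and may stop by paying $r(h)$. Her optimal cost $v^t$ is zero at terminal states and otherwise satisfies

$$v^t(h,\lambda)=\min\{r(h),\,q^t(h,\lambda)\},\qquad q^t(h,\lambda)=\mathbb E\big[\lambda c^t+v^t(h',\lambda)\mid h\big].$$

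The *index* $\gamma^t(h)$ is the solution $\lambda$ of $q^t(h,\lambda)=r(h)$. With one model left, it is the expected improvement divided by $\mathbb E[c^t\mid h]$. Define the *running index* and the *remaining charge* by

$$g^t_{i,s}=\min_{s'\le s}\gamma^t(h_{i,s'}),\qquad A^t_{i,s}=\sum_{s'\ge s}g^t_{i,s'}\,c^t_{i,s'} .$$

**Lemma 1.** *The index is well defined and positive. Moreover:*

*(a) $\mathbb E[A^t_{i,s}\mid h_{i,s}]\le r(h_{i,s})$, with equality if $h_{i,s}$ is terminal or $g^t_{i,s}=\gamma^t(h_{i,s})$.*

*(b) $\mathbb E\sum_s\min\{\lambda,g^t_{i,s}\}\,c^t_{i,s}=v^t(h_{i,0},\lambda)\le v^\infty(h_{i,0},\lambda)$.*

### 4.2 Choosing Whom to Hold Back

Let $L=\lceil16\ln\Lambda\rceil$. A *level* $w$ is a number in $2^{\mathbb Z}$, and finite scales also range over $2^{\mathbb Z}$.

At scale $t$, trial $(i,s)$ has the *key* $(g^t_{i,s},i)$. A *cutoff* is a pair $\kappa\in[0,\infty)\times\{0,\dots,N\}$. Keys and cutoffs are ordered lexicographically. The trials of user $i$ with key strictly above $\kappa$ form an initial segment, whose length $\sigma_i$ is a stopping time. Put

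$$Z=\sum_i\min\{r(h_{i,\sigma_i}),\,w\}.$$

Let $\kappa(w,t)$ be the least cutoff with $\mathbb EZ\ge Lw$. If no cutoff qualifies, set $\kappa(w,t)=\infty$ and all $\sigma_i=0$. Write $\sigma_i(w,t)$ and $Z(w,t)$ for the resulting variables.

**Lemma 2.** *The cutoff $\kappa(w,t)$ is well defined and nondecreasing in $w$, and it equals $\infty$ when $w\ge\sum_ir(h_{i,0})$. In all cases, $\mathbb EZ(w,t)\le(L+1)w$.*

A user whose regret rate is still large continues past the cutoff. Her *holding point* is

$$\tau_i(w,t)=\min\{s\ge\sigma_i(w,t):\ r(h_{i,s})\le w\}.$$

By construction,

$$r(h_{i,\tau_i(w,t)})\le\min\{r(h_{i,\sigma_i(w,t)}),\,w\}. \tag{1}$$

### 4.3 Priorities

Each level uses only the scales near its expected work per device:

$$p(w)=\frac1M\,\mathbb E\sum_i\sum_{s<\tau_i(w,\infty)}c_{i,s},\qquad \mathcal T(w)=\{\infty\}\cup\{t\in2^{\mathbb Z}:\ p(w)/\Lambda\le t\le\Lambda p(w)\}.$$

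Thus $|\mathcal T(w)|\le k:=2\log_2\Lambda+2$.

The *priority* of user $i$ before trial $s$ is the least level $w$ such that $\tau_i(w,t)\le s$ for some $t\in\mathcal T(w)$. This level exists: all large levels qualify by Lemma 2, and no level below $\min_{s'\le s}r(h_{i,s'})>0$ does. The priority is determined by $h_{i,s}$ and is nonincreasing in $s$.

> **Algorithm 1**
>
> 1. Start the $M$ users of highest priority and put the others in a queue.
> 2. When a trial ends, update its user's state and priority. Handle simultaneous completions one at a time.
>    - If she leaves, give the device to a queued user of highest priority, if there is one.
>    - Otherwise, if a queued user has strictly higher priority, exchange her with a queued user of highest priority.
>    - Otherwise, start her next trial.

**Discussion: How to Compute the Priorities.** No computation involves the joint state of the users. If each user is given as a finite tree with rational data, the algorithm runs in polynomial time:

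- The function $v^t(h,\cdot)$ is piecewise linear, with breakpoints among the indices of $h$ and its descendants. A backward pass therefore gives the indices.
- Each finite cutoff is an index value paired with an integer. Forward passes give $\mathbb EZ$ and $p(w)$.
- Only levels between the least positive regret rate and $2\sum_ir(h_{i,0})$ matter.

With continuous observations the guarantee below still holds, but the single-user stopping problems have continuous states and we claim no running time for them.

## 5 Main Result

**Theorem 3.** *Under Assumption 1, the regret of Algorithm 1 satisfies*

$$\mathbf{Regret}\le\mathbf{Solo}+C\log^2\!\Lambda\cdot\min\Big\{\mathbf{OPT}_M,\ \frac{\mathbf{OPT}_1}{M}\Big\},$$

*where $C$ is an absolute constant. In particular, $\mathbf{Regret}=O(\log^2\Lambda)\cdot\mathbf{OPT}_M$.*

The proof is in the Supplemental Materials. We have not optimized $C$. The theorem has the following consequences.

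- (**arbitrary distributions**) The ratio is $O(\log^2(2N/M))$ for all kernels, numbers of models and run-time distributions.
- (**linear speedup**) The regret beyond that of dedicated devices is at most $\mathbf{OPT}_1/M$, up to the squared logarithm.
- (**near-optimality among priority rules**) With one model per user, a rule of this kind is a fixed list. Lists can lose a logarithmic factor (Hwang, 2026), so no such rule has a constant ratio in general.

**Discussion: Special Cases.**

- (**known run times**) Here $\Delta=0$ and the ratio is constant. The proof also gives $\mathbf{OPT}_M=\Theta(\mathbf{Solo}+\mathbf{OPT}_1/M)$, which identifies where additional devices stop helping.
- (**one model per user**) Let $r(h_{i,0})$ be the weight of job $i$. We obtain a deterministic list that is an $O(\log^2\Lambda)$-approximation for expected weighted completion time. Policies that rank each job by its own distribution alone lose $\Omega(\Delta^{1/4})$ (Eberle et al., 2019). Ours avoids that bound because the cutoffs depend on all the jobs.
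- (**chains of jobs**) Let $r$ be the unfinished weight of a chain. The same ratio then holds under chain precedence constraints, with $N$ the number of chains.

## 6 Hard Instances

### 6.1 Mean run times are not enough

The following type of example is familiar in scheduling (see Im et al., 2015). Take $M=2$ and give every user one model with expected improvement 1. There are two groups, where $b\ge2$:

- $b$ users have run time $b/2$ with probability $1/b$, and $0$ otherwise;
- $b^2$ users have run time $b^8$ with probability $b^{-8}$, and $0$ otherwise.

EIrate with mean run times serves the first group first. With constant probability two of those runs are long, and the whole second group waits at least $b/2$. The regret is $\Omega(b^3)$.

Now reverse the order. Two long runs in the second group have probability at most $b^{-12}$ and cost $O(b^{12})$. Otherwise that group starts at time 0 and leaves a device for the first group. The regret is $O(b^2)$, so EIrate loses a factor $\Omega(\sqrt N)$.

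### 6.2 Shared training runs

Yu et al. also allow one model, trained once, to serve several users. The guarantee cannot be matched efficiently in that setting.

**Proposition 4.** *With shared models and independent two-point run times, it is NP-hard to approximate the optimal regret within $N^{1-\delta}$, for every fixed $\delta\in(0,1)$.*

## 7 Conclusion

A priority rule built from single-user stopping problems allocates devices among independent adaptive searches within $O(\log^2\Lambda)$ of the optimum. We do not know whether one logarithm suffices. It is also open whether a similar ratio is possible against a provider that may override the users' choices of model.

# Supplemental Materials

We use two standard tools. The Chernoff bounds say that a sum $X$ of independent $[0,1]$-valued variables satisfies, for $a>0$,

$$\mathbb Ee^X\le e^{(e-1)\mathbb EX},\qquad\Pr(X\le\tfrac12\mathbb EX)\le e^{-\mathbb EX/8},\qquad\Pr(X\ge a)\le(e\,\mathbb EX/a)^a .$$

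Hardy's inequality says that $\int_0^\infty\big(\frac1\lambda\int_0^\lambda m\big)^2d\lambda\le4\int_0^\infty m^2$ for $m\ge0$.

## A Proof of Lemma 1

Omit $i$ and $t$. By backward induction and dominated convergence, $v(h,\cdot)$ is continuous, nondecreasing and zero at $0$. Since $\mathbb E[c^t\mid h]>0$, the function $q(h,\cdot)$ increases strictly and continuously from $0$ to $\infty$. Hence $\gamma(h)$ exists, is unique and is positive, and

$$v(h,\lambda)=q\big(h,\min\{\lambda,\gamma(h)\}\big).$$

Iterating this identity gives

$$v(h_s,\lambda)=\mathbb E\Big[\sum_{s'\ge s}\min\{\lambda,\gamma(h_s),\dots,\gamma(h_{s'})\}\,c^t_{s'}\ \Big|\ h_s\Big].$$

Taking $\lambda=g_s$ gives $\mathbb E[A_s\mid h_s]=v(h_s,g_s)$, which proves (a). Taking $s=0$ gives the equality in (b). The inequality in (b) follows from $c^t\le c$ by backward induction. ∎

## B Proof of Lemma 2

Fix the trajectories. As $\lambda'\downarrow\lambda$, the stopping times for $(\lambda',j)$ eventually equal those for $(\lambda,N)$. As $\lambda'\uparrow\lambda$, they eventually equal those for $(\lambda,0)$. By bounded convergence, $\mathbb EZ$ has the corresponding limits.

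Suppose some cutoff qualifies. The right limit shows that a least one, $(\lambda,j)$, exists.

- If $j\ge1$, passing from $j-1$ to $j$ affects only one user, so $\mathbb EZ\le(L+1)w$.
- If $j=0$, then $\lambda>0$, because the cutoff $(0,0)$ gives $Z=0$. The left limit gives $\mathbb EZ\le Lw$.

If no cutoff qualifies, a cutoff above all initial keys has every $\sigma_i=0$, so $\mathbb EZ(w,t)<Lw$.

For a fixed cutoff, $Z/w$ is nonincreasing in $w$. This gives the monotonicity of $\kappa(w,t)$. Finally, $r$ is a supermartingale, so every cutoff has $\mathbb EZ\le\sum_ir(h_{i,0})$. This is less than $Lw$ when $w\ge\sum_ir(h_{i,0})$. ∎

## C Proof of Theorem 3

The proof has three parts.

- Lemma 5 reduces the waiting regret to the time needed to pass each level.
- Lemmas 6 and 7 give a coarse bound that loses a factor $\Lambda$. It lets us discard distant scales and rare events.
- Lemma 8 charges the remaining overloads to the optimal scheduler.

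We first record a consequence of Lemma 1. At step $\sigma_i=\sigma_i(w,t)$, either the user has left, or $\sigma_i=0$, or her running index has just dropped. In each case Lemma 1(a) is an equality. By independence,

$$\mathbb E\Big[\sum_iA^t_{i,\sigma_i}\ \Big|\ h_{1,\sigma_1},\dots,h_{N,\sigma_N}\Big]=\sum_ir(h_{i,\sigma_i})\ge Z(w,t). \tag{2}$$

Let $Y(w)=\sum_{i,s}c_{i,s}\mathbf 1\{r(h_{i,s})>w\}$. The levels below $r$ sum to at most $2r$, so

$$\sum_ww\,\mathbb EY(w)\le2\,\mathbf{Solo}. \tag{3}$$

Let $T(w)$ be the total time during which the queue of Algorithm 1 contains a user of priority at least $w$.

**Lemma 5.** *(a) For each $t\in\mathcal T(w)$, every device spends all of $[0,T(2w))$ on trials $(i,s)$ with $s<\tau_i(w,t)$.*

*(b) $\mathbf{Wait}\le\sum_w\sum_{t\in\mathcal T(w)}\mathbb E[Z(w,t)\,T(w)]$.*

*Proof.* After the initial assignment, a user enters the queue only by replacing one of strictly higher priority. Hence the highest priority in the queue never increases, and an empty queue stays empty. Each trial starts with priority at least that of everyone left in the queue, and no device idles while the queue is nonempty. Before time $T(2w)$, all devices therefore run trials of priority greater than $w$. This gives (a).

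Suppose a user enters the queue before trial $s\ge1$. Her priority is below the highest in the queue, which is at most the priority of her previous trial. So her priority has just dropped.

It follows that a user waiting with priority $w$ has $s=\tau_i(w,t)$ for some $t\in\mathcal T(w)$. This also holds when $s=0$. By (1), the total regret rate of such users is at most $\sum_{t\in\mathcal T(w)}Z(w,t)$. They wait only before time $T(w)$, which gives (b). ∎

**Lemma 6.** *For every scheduler, user $i$, scale $t$ and time $u$,*

$$\mathbb E\sum_sg^t_{i,s}\,c^t_{i,s}\,\mathbf 1\{S_{i,s}>u\}\le\mathbb EU_i(u).$$

*The same holds with both sides restricted to the event that $i$ is waiting at time $u$.*

*Proof.* If she has left, both sides vanish.

If she is waiting for trial $s$, the sum is $A^t_{i,s}$. This event lies in $\mathcal F_{i,s}$, so Lemma 1(a) lets us replace the sum by $r(h_{i,s})$ in expectation.

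If she is running trial $s$, the sum is $A^t_{i,s+1}$. This event is determined by $\mathcal F_{i,s}$ and $c_{i,s}$. Lemma 1(a) lets us replace the sum by $r(h_{i,s+1})$, and Assumption 1 lets us replace that by $r(h_{i,s})$.

Summing over these disjoint events proves both claims. ∎

Define

$$m_i(\lambda)=\mathbb E\sum_sc_{i,s}\mathbf 1\{g^\infty_{i,s}>\lambda\},\qquad m=\sum_im_i,\qquad Q=\int_0^\infty m(\lambda)^2d\lambda,\qquad\Psi=\sum_ww\,p(w).$$

**Lemma 7.** *(a) $Q\le\Lambda M\cdot\mathbf{OPT}_M$. (b) $Q\le2\,\mathbf{OPT}_1$. (c) $M\Psi\le Q/L+2\,\mathbf{Solo}$.*

*In particular, $\Psi\le2\Lambda\cdot\mathbf{OPT}_M$.*

*Proof.* Throughout, $t=\infty$, and $e$ denotes a trial.

(a) Fix user $i$ and write $\mu_s=\mathbb E[c_s\mid h_s]$. By Jensen's inequality, $m_i(\lambda)^2\le\mathbb E\big(\sum_s\mu_s\mathbf 1\{g_s>\lambda\}\big)^2$. Since $g_s$ is nonincreasing, integration gives

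$$\int m_i^2\le2\,\mathbb E\sum_s\mu_s\sum_{s'\ge s}g_{s'}\mu_{s'}=2\,\mathbb E\sum_s\mu_sA_s\le2\,\mathbb E\sum_s\mu_s\,r(h_s).$$

Thus

$$\sum_i\int m_i^2\le2\,\mathbf{Solo}, \tag{4}$$

and Cauchy–Schwarz gives $Q\le2N\cdot\mathbf{Solo}$.

For the bound in $\Delta$ we adapt Möhring et al. (1999). Work is processed at rate at most $M$, so every set $J$ of trials in every schedule satisfies

$$\sum_{e\in J}c_e\Big(S_e+\frac{c_e}2\Big)\ge\frac1{2M}\Big(\sum_{e\in J}c_e\Big)^2 .$$

Take $J=\{e:g_e>\lambda\}$, integrate over $\lambda$ and apply Jensen's inequality:

$$\frac QM\le2\,\mathbb E\sum_eg_ec_eS_e+\mathbb E\sum_eg_ec_e^2 .$$

The first expectation is at most the scheduler's regret, by integrating Lemma 6 over $u$. The definition of the index gives $g_e\mu_e\le r(h_e)$, so the second is at most $(1+\Delta)\mathbf{Solo}$. Hence $Q/M\le(3+\Delta)\mathbf{OPT}_M$.

(b) Consider any scheduler on one device. Let $W_e$ be the total time that the owner of $e$ waits before $S_e$. By Lemma 6, $\mathbb E\sum_eg_ec_eW_e$ is at most this scheduler's waiting regret.

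Given two trials $e,e'$ of different users, the owner of the later one waits throughout the earlier one. The pair therefore contributes at least $\min\{g_e,g_{e'}\}c_ec_{e'}$. By independence, the waiting regret is at least $\sum_{i<j}\int m_im_j$. Together with (4), this proves (b).

(c) Let $\rho$ be the measure on keys that gives a set the expected total run time of the trials with keys in it. Write $g(a)$ for the first coordinate of a key $a$.

If $\kappa(w,\infty)<a$, then (2) gives $Lw\le\int_{a'<a}g(a')\,d\rho(a')$. Summing the geometric series over such levels,

$$\sum_wLw\,\rho\{a>\kappa(w,\infty)\}\le2\iint_{a'<a}g(a')\,d\rho\,d\rho\le\iint\min\{g(a),g(a')\}\,d\rho\,d\rho=Q .$$

Also $Mp(w)\le\rho\{a>\kappa(w,\infty)\}+\mathbb EY(w)$. Now (3) gives (c), and the last claim follows from (a), (c) and $\Lambda\ge2$. ∎

For finite $t$, define the *overload* event

$$B(w,t)=\Big\{\sum_i\sum_{s<\sigma_i(w,t)}c^t_{i,s}\ge Mt\Big\}.$$

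**Lemma 8.** $\displaystyle\sum_{w,t\in2^{\mathbb Z}}wt\,\big(\Pr B(w,t)-\Lambda^{-2}\big)_+\le9\,\mathbf{OPT}_M$.

*Proof.* **Step 1: discarding rare events.** Put $y(\lambda)=\frac1\lambda\int_0^\lambda m$. This function is nonincreasing. By Lemma 1(b) it equals $\frac1\lambda\sum_iv^\infty(h_{i,0},\lambda)$, so it tends to zero. Define

$$\lambda_t=\sup\{\lambda>0:\ y(\lambda)\ge Mt/\Lambda^2\},\qquad\sup\emptyset=0 .$$

By Hardy's inequality,

$$\sum_t\lambda_tt^2=\int_0^\infty\sum_{t:\,\lambda_t>\lambda}t^2\,d\lambda\le\frac43\int_0^\infty\Big(\frac{\Lambda^2y(\lambda)}M\Big)^2d\lambda\le\frac{16\Lambda^4Q}{3M^2}. \tag{5}$$

If $\kappa(w,t)=(\lambda,j)$ with $\lambda\le\lambda_t$, let $B^*(w,t)=B(w,t)\cap\{Z(w,t)\ge Lw/2\}$. Otherwise let $B^*(w,t)=\emptyset$. We claim that

$$\Pr B(w,t)\le\Pr B^*(w,t)+\Lambda^{-2}. \tag{6}$$

There are three cases.

- If $\kappa(w,t)=\infty$, then $B(w,t)$ is empty.
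- If $\lambda\le\lambda_t$, the Chernoff bound gives $\Pr(Z(w,t)<Lw/2)\le e^{-L/8}\le\Lambda^{-2}$.
- If $\lambda>\lambda_t$, every trial above the cutoff has $g^t\ge\lambda$. By Lemma 1(b), their expected total capped time is at most $y(\lambda)<Mt/\Lambda^2$. Markov's inequality gives $\Pr B(w,t)\le\Lambda^{-2}$.

**Step 2: comparison on one sample path.** Fix $t$ and any competing scheduler, with start times $S_e$ and total regret rate $U$. Put $\varepsilon=\Lambda^{-5}$, and let $\theta_e\in[0,1]$ be the fraction of $[\varepsilon t,t]$ that precedes $S_e$. During $[0,t]$, trial $e$ uses device time

$$\min\{c_e,(t-S_e)_+\}\ge c^t_e\,(1-S_e/t)_+\ge(1-\varepsilon)\,c^t_e\,(1-\theta_e).$$

Only $Mt$ units are available, so $\sum_ec^t_e(1-\theta_e)\le(1+2\varepsilon)Mt$.

Let $V=\sum_eg^t_ec^t_e\theta_e$. Suppose $B^*(w,t)$ occurs, with cutoff $(\lambda,j)$, and let $J$ be the set of trials above the cutoff. Then $g^t_e\ge\lambda$ on $J$ and $g^t_e\le\lambda$ off $J$. Therefore

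$$
\begin{aligned}
V&\ge\sum_{e\notin J}g^t_ec^t_e+\lambda\sum_{e\in J}c^t_e-\lambda\sum_ec^t_e(1-\theta_e)\\
&\ge\sum_iA^t_{i,\sigma_i(w,t)}-2\varepsilon\lambda_tMt .
\end{aligned} \tag{7}
$$

**Step 3: summing over levels.** Let $w^*$ be the largest level for which $B^*(w,t)$ occurs, or $0$ if there is none. It exists because $B^*(w,t)$ is empty for large $w$.

The cutoffs are nondecreasing in $w$, so higher levels stop every user no later. Hence $\{w^*=w\}$ is determined by the histories $h_{i,\sigma_i(w,t)}$. On this event, $Z(w,t)\ge Lw/2$. Apply (7) and then (2) on each such event:

$$\mathbb EV+2\varepsilon\lambda_tMt\ge\frac L2\,\mathbb Ew^*\ge\frac L4\sum_ww\Pr B^*(w,t). \tag{8}$$

**Step 4: summing over scales.** Lemma 6 gives $t\,\mathbb EV\le2\int_{\varepsilon t}^t\mathbb EU(u)\,du$. Each $u>0$ lies in at most $1+5\log_2\Lambda$ of these intervals. By (5) and Lemma 7(a), $2\varepsilon M\sum_t\lambda_tt^2\le11\,\mathbf{OPT}_M$.

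Multiply (8) by $t$, sum over $t$, and take the infimum over competitors:

$$\frac L4\sum_{w,t}wt\Pr B^*(w,t)\le(13+10\log_2\Lambda)\,\mathbf{OPT}_M .$$

Since $L\ge11\log_2\Lambda$ and $\log_2\Lambda\ge1$, the sum is at most $9\,\mathbf{OPT}_M$. Now use (6). ∎

**Proof of Theorem 3.** Let $D_i(w)=\sum_{s<\tau_i(w,\infty)}c_{i,s}$. By Lemma 5(a),

$$T(2w)\le\frac1M\sum_iD_i(w),\qquad\text{so}\qquad\mathbb ET(2w)\le p(w). \tag{9}$$

*Separating $Z$ from $T$.* Fix $(w,t)$, and let $Z_{-i}$ be $Z=Z(w,t)$ without its $i$-th term. Since $a_+\le e^{a-1}$ for all real $a$,

$$(Z-4Lw)_+\le w\exp(Z_{-i}/w-4L).$$

The right side is independent of $D_i(w/2)$. By Lemma 2, its mean is at most $we^{(e-1)(L+1)-4L}\le we^{-L}$. With (9), this gives

$$\mathbb E[Z\,T(w)]\le4Lw\,\mathbb ET(w)+e^{-L}w\,p(w/2).$$

Lemma 5(b) now yields

$$\mathbf{Wait}\le k\Big(8L\sum_ww\,\mathbb ET(2w)+2e^{-L}\Psi\Big). \tag{10}$$

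*The bound in $\mathbf{OPT}_1/M$.* By (9), (10) and Lemma 7(b,c),

$$\mathbf{Wait}\le10kL\Psi\le\frac{10k\,(Q+2L\cdot\mathbf{Solo})}M\le20k(L+1)\frac{\mathbf{OPT}_1}M . \tag{11}$$

Since $k$ and $L$ are $O(\log\Lambda)$, this proves one of the two bounds. It also settles the case $M=1$.

*The bound in $\mathbf{OPT}_M$.* Let $M\ge2$ and fix $w$. If $p(w)=0$, then $T(2w)=0$ almost surely, so assume $p=p(w)>0$.

Consider first large times. A user occupies at most one device at a time, so $T(2w)>u$ implies $\sum_i\min\{D_i(w)/u,1\}\ge M$. The terms are independent and their sum has mean at most $Mp/u$. For $u\ge2\Lambda p$, the Chernoff bound gives

$$\Pr(T(2w)>u)\le(ep/u)^M\le(ep/u)^2 . \tag{12}$$

Next take a finite $t\in\mathcal T(w)$, and suppose that $T(2w)>2t$ and $Y(w)\le t$. Trials with $\sigma_i(w,t)\le s<\tau_i(w,t)$ have regret rate above $w$, so together they last at most $t$. By Lemma 5(a), each device spends at least $t$ on trials with $s<\sigma_i(w,t)$. On each device the capped times of those trials sum to at least $t$, so $B(w,t)$ occurs. Hence

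$$\Pr(T(2w)>2t)\le\Pr(Y(w)>t)+\Pr B(w,t). \tag{13}$$

The intervals $[2t,4t]$, for finite $t\in\mathcal T(w)$, cover $[4p/\Lambda,\,2\Lambda p]$. Integrating the tail of $T(2w)$, with (12) beyond that range, gives

$$\mathbb ET(2w)\le\frac{8p}\Lambda+2\sum_{t\in\mathcal T(w)\setminus\{\infty\}}t\Pr(T(2w)>2t).$$

These scales sum to at most $2\Lambda p$, and $\sum_tt\Pr(Y(w)>t)\le2\,\mathbb EY(w)$. So (13) gives

$$\mathbb ET(2w)\le\frac{12\,p(w)}\Lambda+4\,\mathbb EY(w)+2\sum_{t\in2^{\mathbb Z}}t\,\big(\Pr B(w,t)-\Lambda^{-2}\big)_+ .$$

Multiply by $w$ and sum. By Lemma 7, (3) and Lemma 8,

$$\sum_ww\,\mathbb ET(2w)\le(24+8+18)\,\mathbf{OPT}_M=50\,\mathbf{OPT}_M .$$

Substituting into (10) gives $\mathbf{Wait}\le k(400L+1)\,\mathbf{OPT}_M=O(\log^2\Lambda)\cdot\mathbf{OPT}_M$. ∎

When $\Delta=0$, both $k$ and $L$ are bounded. Then (11) with one device gives $\mathbf{OPT}_1=O(Q+\mathbf{Solo})$, and Lemma 7(a) gives $Q\le3M\cdot\mathbf{OPT}_M$. Together with Theorem 3, this proves the formula $\mathbf{OPT}_M=\Theta(\mathbf{Solo}+\mathbf{OPT}_1/M)$ of Section 5.

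## D Proof of Proposition 4

We reduce from deciding whether a graph with $n$ vertices and at least one edge has a vertex cover of size $d$, where $1\le d\le n$. Take $b=n^a$ disjoint copies of the graph, for a large integer constant $a$.

Vertices are models and edges are users, so $N\le bn^2$. A user has regret rate 1 until one of her two endpoints has been trained. Run times are independent, equal to $1$ with probability $n^4/b$ and to $0$ otherwise. Set $M=\lceil(d+\frac14)n^4\rceil$.

Suppose a cover exists, and train its $bd$ copies. By the Chernoff bound, fewer than $M$ of these runs are long, except with probability $e^{-\Omega(n^3)}$. In that case all of them start at time 0. The regret is at most $Nn^4/b+Nbd\,e^{-\Omega(n^3)}=O(n^6)$.

Suppose no cover exists. Under any scheduler, the run times in order of starting can be read from one i.i.d. sequence. With probability $1-o(1)$, its first $\lfloor(d+\frac12)b\rfloor$ terms include more than $M$ long runs. At most $M$ long runs can start before time 1, so at most $(d+\frac12)b$ models start before then.

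On this event, at least $b/(2d+2)$ copies have at most $d$ vertices started before time 1. Each of them contains a user who is unserved throughout $[0,1)$. The regret is therefore $\Omega(b/n)$.

The two cases differ by a factor $\Omega(b/n^7)$, which exceeds $N^{1-\delta}$ when $a$ and $n$ are large enough. ∎
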